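# The cost of duality for vector-valued and second-order non-convex problems

Claude

*Autonomous unpublished manuscript*

*Le coût de la dualité pour les problèmes non convexes vectoriels et du second ordre*

**Abstract.** On a cube of $\mathbb R^N$, $N\ge2$, we consider the Dirichlet energy of a vector field plus a 1-Lipschitz potential of the field, and the Hessian energy of a scalar function plus a 1-Lipschitz potential of its gradient. The two halves of the cube are convexified in an arbitrary way and are tied by $r$ linear interface conditions, chosen independently of the potential. We prove that the smallest worst-case duality gap has exact order $(\log r)^{-3/(N-1)}$, the rate of an exhaustive search over interface data. For scalar first-order problems it decays at least like a power of $r$. The lower bound persists for potentials independent of the position, under a smooth linear load depending on $r$.

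**Résumé.** Sur un cube de $\mathbb R^N$, $N\geq 2$, nous considérons l'énergie de Dirichlet vectorielle et l'énergie hessienne, perturbées par un potentiel 1-lipschitzien du champ ou du gradient. Lorsque les deux moitiés du cube sont convexifiées puis reliées par $r$ conditions linéaires d'interface indépendantes du potentiel, le meilleur saut de dualité dans le pire cas est d'ordre $(\log r)^{-3/(N-1)}$.

*Keywords:* Non-convex optimization; Convex lifting; Calibrations; Duality gap; Metric entropy

## 1. Introduction

A scalar variational problem of first order, convex in the gradient, becomes convex when the unknown is replaced by the indicator of its subgraph. Bouchitté and Phan [1] place this fact within a general recipe, in which the competitors are embedded among the extreme points of a convex set; see also [2–5]. The abstract convex envelope always has the right infimum. What makes the scalar case useful is that the envelope is *local*: adjacent subdomains communicate only through the normal trace of a calibration field. In [1, §5.1 and §5.2] two extensions are proposed. The first concerns vector fields, for which a new embedding, perhaps by currents or varifolds, has to be found. The second concerns energies $\int f(\nabla u,\nabla^2u)$ that are convex in the Hessian only.

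Liftings of these kinds have been designed in imaging [6,7], and some particular liftings are known to be inexact. Korda and Ríos-Zertuche [8] used the two-valued square root to produce a gap for occupation measures in codimension two; see also [9]. Lavenant [10] showed that the convex envelope associated with the Young measure embedding is in general not additive with respect to the domain. Carioni and Patrini [11] found a gap for the lifting of the planar Mumford–Shah functional. Each of these results concerns one lifting. They leave open whether a better embedding could be nearly exact at a reasonable cost.

This paper gives a sharp negative answer for the simplest energies of both classes. We cut a cube in two, allow any convexification of each half, and count only the Lagrange multipliers that tie the halves together. To reach accuracy $\varepsilon$ for all 1-Lipschitz potentials, a polynomial number of multipliers suffices in the scalar first-order case. In the other two cases the number needed is
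$$\exp\big(\Theta(\varepsilon^{-(N-1)/3})\big),$$
and this order is attained by listing the possible interface data. We also show that calibrations coupling $k$ points, with derivatives of any order, leave a worst-case gap of at least $c\,k^{-3/(N-1)}$. We know of no earlier lower bound for these problems that is uniform over embeddings.

Several ideas come from discrete optimization. Our dual problem is a Lagrangian decomposition [12] with nonlinear multipliers. Cifuentes, Dey and Xu [13] close the gap for tree-structured integer programs by dualizing indicators of the shared states, and our upper bound is a continuum version of this device. Finite-dimensional spaces of multipliers are studied in [14]. Parity constraints are a classical obstacle to convex hierarchies [15,16], the combination of codes with noise appears in [17], and our dimension count follows the orthogonality argument for linear widths [18]. The main analytic step is to realize a spin system *exactly* as a variational problem, with constants independent of its size.

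Section 2 contains the framework and the statements. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 lists some open questions.

## 2. General framework

Let $N\ge2$ and $\Omega=(-1,1)^N$. We write $x=(x_1,x')$, $\Omega^\pm=\Omega\cap\{\pm x_1>0\}$ and $\Sigma=\Omega\cap\{x_1=0\}$. To a competitor $u\in X$ we attach a field $v_u:\Omega\to\mathbb R^d$, in one of three settings:

- **(S)** $X=H^1_0(\Omega)$, $v_u=u$, $d=1$;
- **(V)** $X=H^1_0(\Omega;\mathbb R^d)$, $v_u=u$, $d\ge2$;
- **(H)** $X=H^2(\Omega)\cap H^1_0(\Omega)$, $v_u=\nabla u$, $d=N$.

Constants $c,C>0$ depend only on $N$ and $d$. Let $\mathcal W$ be the class of Carathéodory functions $W(x,z)$ that are 1-Lipschitz in $z\in\mathbb R^d$, with $W(\cdot,0)$ bounded. Set
$$F_W^\pm(u)=\int_{\Omega^\pm}\Big(\tfrac12|\nabla v_u|^2+W(x,v_u)\Big)dx,\qquad m_W=\inf_X\,(F_W^-+F_W^+).$$

Finite sums of products of sines are dense in $X$, hence so is $\mathcal U=X\cap C^\infty(\overline\Omega)$. Expand $u=\sum_\nu y_\nu(x_1)e_\nu(x')$ in the Dirichlet eigenfunctions of $\Sigma$, with eigenvalues $(\pi|\nu|/2)^2$, $\nu\in\{1,2,\dots\}^{N-1}$. If only modes with $|\nu|\ge\lambda$ occur, then on almost every section $\{x_1=t\}$,
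$$\|v_u\|_{L^2}\le\lambda^{-1}\|\nabla v_u\|_{L^2},\qquad\text{and in case (H) also}\quad \|u\|_{L^2}\le\lambda^{-2}\|\nabla v_u\|_{L^2}.\tag{1}$$
Taking $\lambda=1$, we see that $F_W^\pm\ge F_W^\pm(0)-C$ and that $\|u\|=\|\nabla v_u\|_{L^2(\Omega)}$ is a Hilbert norm on $X$.

A *flux* is any function $\Lambda:\mathcal U\to\mathbb R$ such that $\Lambda(u)=\Lambda(u')$ whenever $u=u'$ near $\Sigma$. Neither linearity nor continuity is required. Its dual value is
$$\mathcal D_W(\Lambda)=\inf_{\mathcal U}(F_W^--\Lambda)+\inf_{\mathcal U}(F_W^++\Lambda)\ \le\ m_W.\tag{2}$$
For a vector space $V$ of fluxes, we define
$$\operatorname{gap}(V,W)=m_W-\sup_{\Lambda\in V}\mathcal D_W(\Lambda),\qquad \gamma(r)=\inf_{\dim V\le r}\ \sup_{W\in\mathcal W}\operatorname{gap}(V,W).$$
The choice $\Lambda=0$ gives $\gamma(r)\le C$. The next statement shows that $\gamma(r)$ accounts for all embeddings at once.

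**Proposition 2.1.** *Let $V$ be spanned by the fluxes $\Theta=(\Lambda_1,\dots,\Lambda_r)$. Consider vector spaces $Y^\pm$, maps $\varphi^\pm:\mathcal U\to Y^\pm$, convex functions $G^\pm:Y^\pm\to(-\infty,+\infty]$ and linear maps $A^\pm:Y^\pm\to\mathbb R^r$ such that*
$$G^\pm\circ\varphi^\pm\le F_W^\pm,\qquad A^\pm\circ\varphi^\pm=\Theta .$$
*Then*
$$\inf\{G^-(y^-)+G^+(y^+):A^-y^-=A^+y^+\}\le m_W-\operatorname{gap}(V,W),$$
*and equality holds for a suitable choice of these data.*

**Proof.** For $\xi\in\mathbb R^r$, let $h(\xi)$ be the infimum of $\int F_W^-d\mu^-+\int F_W^+d\mu^+$ over finitely supported probabilities $\mu^\pm$ on $\mathcal U$ with $\int\Theta\,d\mu^--\int\Theta\,d\mu^+=\xi$. The function $h$ is convex and bounded below. Its domain is symmetric, so $0$ is a relative interior point and $h$ has a subgradient $a$ there.

Testing with Dirac masses gives $\mathcal D_W(a\cdot\Theta)\ge h(0)$. Integrating against $\mu^\pm$ gives $\mathcal D_W\le h(0)$ on $V$. Thus $h(0)=\sup_V\mathcal D_W$. The inequality follows from Jensen's inequality with $y^\pm=\int\varphi^\pm d\mu^\pm$. Equality holds for the embedding $u\mapsto\delta_u$, with $G^\pm(\mu)=\int F_W^\pm d\mu$ on probabilities. □

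Classical calibrations give rise to infinite-dimensional spaces of fluxes. To include them, we say that $\Lambda$ has *order at most $k$*, and write $\Lambda\in\mathcal V_k$, if
$$\sum_{I\subset\{0,\dots,k\}}(-1)^{|I|}\Lambda\Big(u+\sum_{i\in I}w_i\Big)=0\tag{3}$$
whenever $u,w_0,\dots,w_k\in C_c^\infty$ and the $w_i$ have disjoint supports. Since $k$ points always miss one of $k+1$ disjoint sets, $\mathcal V_k$ contains every flux of the form
$$\int_{\Sigma^k}\Phi\big(x^1,\dots,x^k;\,j^qu(x^1),\dots,j^qu(x^k)\big),$$
where $j^qu$ lists the derivatives of $u$ up to an arbitrary order $q$.

The scalar case serves as a benchmark. The first assertion below is a form of the no-gap theorem of [1,4].

**Theorem 2.2.** *In case* (S), $\operatorname{gap}(\mathcal V_1,W)=0$ *for every $W\in\mathcal W$, and $\gamma(r)\le Cr^{-1/(2N+1)}$ for $r\ge1$.*

Our main result is the following.

**Theorem 2.3.** *In cases* (V) *and* (H)*, for every $r\ge2$,*
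$$c\,(\log r)^{-3/(N-1)}\le\gamma(r)\le C\,(\log r)^{-3/(N-1)}.$$

The lower bound does not need potentials that depend on $x$. Consider
$$F^\pm_{g,p}(u)=\int_{\Omega^\pm}\Big(\tfrac12|\nabla v_u|^2+g(v_u)-p(x)\cdot u\Big)dx,\tag{4}$$
with gaps defined as above. In case (H), this is an energy of the class proposed in [1, §5.2], under a linear load.

**Theorem 2.4.** *Consider case* (V) *or* (H)*, and let $k,r\ge1$. There is a load $p\in C_c^\infty(\Omega\setminus\Sigma)$ with the following property. For every space $V$ of fluxes with $\dim V\le r$, there is a 1-Lipschitz $g\in C_c^\infty(\mathbb R^d)$ such that the gap of $V+\mathcal V_k$ for problem* (4) *is at least*
$$c\,(k+\log r)^{-3/(N-1)}.$$
*The same bound holds for $\operatorname{gap}(V+\mathcal V_k,W)$ with some $W\in\mathcal W$. Both bounds remain true when the infima in* (2) *are restricted to a suitable finite subset of $C_c^\infty$.*

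**Remark 2.5.** On a finite set of competitors, $\mathcal V_k$ is finite-dimensional. By the proof of Proposition 2.1, the bound therefore also applies to convex liftings with infinitely many matching conditions of order at most $k$.

**Remark 2.6.** Suppose that $\Phi$ is of class $C^1$ and that $\operatorname{div}[\Phi(x,j^qu)]$ lies below the energy density for every smooth $u$. This covers calibrations by exact forms on the graph of $u$ or of $(u,\nabla u)$. The lower bound certified by $\Phi$ is at most $\int_{\partial\Omega}\Phi(x,0)\cdot\nu_\Omega$. By the divergence theorem on each half, this number is at most the dual value, computed over $C_c^\infty$, of the flux $\int_\Sigma\Phi(x,j^qu)\cdot e_1\in\mathcal V_1$. Hence a single smooth problem (4) defeats all such calibrations, for all $q$.

## 3. Construction of multipliers

### 3.1. Reduction to the interface

Let $\tau_u$ be the trace of $v_u$ on $\Sigma$. Set $X_0=\{u\in X:\tau_u=0\}$ and $\mathcal H=X_0^\perp$, and let $P$ be the orthogonal projection onto $\mathcal H$. Since $Pu$ depends only on $\tau_u$, any function of $Pu$ is a flux.

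If $w\in X_0$, then $w\mathbf 1_{\Omega^\pm}\in X_0$. In case (H), this uses the fact that $\tau_w=0$ and the boundary condition force $w=0$ on $\Sigma$. For $h\in\mathcal H$, put
$$Q^\pm(h)=\tfrac12\int_{\Omega^\pm}|\nabla v_h|^2,\qquad Q=Q^-+Q^+,\qquad |h|_1=\int_\Omega|v_h|,$$
$$R^\pm(h)=\inf_{w\in X_0}\int_{\Omega^\pm}\Big(\tfrac12|\nabla v_w|^2+W(x,v_h+v_w)\Big).$$
Orthogonality on each half, gluing along $\Sigma$, and the Lipschitz bound on $W$ give respectively
$$F_W^\pm(u)\ge (Q^\pm+R^\pm)(Pu),\qquad Q+R^-+R^+\ge m_W,\qquad |R^\pm(h)-R^\pm(h')|\le\int_{\Omega^\pm}|v_h-v_{h'}|.\tag{5}$$

### 3.2. The scalar case

The argument is a continuous analogue of the sandwich theorem for submodular functions [19].

**Proof of Theorem 2.2.** Every $h\in\mathcal H$ is harmonic in $\Omega^\pm$ and even in $x_1$, so $Q^-=Q^+$. After odd reflection across the lateral faces, $|h|$ is subharmonic and periodic in $x'$. Thus $t\mapsto\int|h(t,x')|dx'$ is convex on $[0,1]$. It vanishes at $t=1$, whence $\int_{\Omega^\pm}|h|\le\|\tau_h\|_{L^1}$. We apply the middle inequality of (5) to whichever of $Pu$, $Pu'$ has the smaller $Q$, and obtain
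$$F_W^-(u)+F_W^+(u')+\|\tau_u-\tau_{u'}\|_{L^1(\Sigma)}\ge m_W\qquad(u,u'\in X).\tag{6}$$

Let $\chi_u(x',t)=\mathbf 1_{\{t<\tau_u(x')\}}-\mathbf 1_{\{t<0\}}\in L^1(\Sigma\times\mathbb R)$. Replacing two functions by their maximum and minimum preserves the sums of $F_W^\pm$ and of $\chi$. Hence two families $(u_i)_{i\le n}$ and $(u_i')_{i\le n}$ can each be ordered pointwise without changing these sums. After ordering, the differences $\chi_{u_i}-\chi_{u_i'}$ have a common sign at each point, so
$$\sum_i\|\tau_{u_i}-\tau_{u_i'}\|_{L^1}=\Big\|\sum_i(\chi_{u_i}-\chi_{u_i'})\Big\|_{L^1}.$$
Summing (6), and passing from rational to real weights, we find that $a+\|\psi\|_{L^1}\ge0$ for all $(a,\psi)$ in the convex hull of the pairs
$$\big(F_W^-(u)+F_W^+(u')-m_W,\ \chi_u-\chi_{u'}\big).$$
Separate this hull from the open cone $\{a+\|\psi\|_{L^1}<0\}$. We get $\sigma\in L^\infty(\Sigma\times\mathbb R)$, $|\sigma|\le1$, with $a\ge\int\sigma\psi$ on the hull. The flux $\Lambda_\sigma(u)=\int\sigma\chi_u$ belongs to $\mathcal V_1$, and $\mathcal D_W(\Lambda_\sigma)=m_W$.

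Now tile $\Sigma\times(-n,n)$ by $2^Nn^{2N+1}$ cubes of side $n^{-2}$. Let $E_n$ replace a function by its averages on these cubes, and by zero elsewhere. A translation of length at most $\sqrt Nn^{-2}$ changes $\chi_u$ by at most $C(n^{-2}+n^{-1}\|\tau_u\|_{H^{1/2}})$ in $L^1$ of the common domain. The part of $\chi_u$ in $\{|t|>n\}$ has norm at most $\|\tau_u\|_{L^2}^2/n$. Therefore, for either sign,
$$|\Lambda_\sigma(u)-\Lambda_{E_n\sigma}(u)|\le\|\chi_u-E_n\chi_u\|_{L^1}\le\frac Cn\Big(1+\int_{\Omega^\pm}|\nabla u|^2\Big).$$

Let $G^\pm=F_W^\pm\pm\Lambda_\sigma-\inf(F_W^\pm\pm\Lambda_\sigma)\ge0$. Comparison with $u=0$ gives $\int_{\Omega^\pm}|\nabla u|^2\le4G^\pm(u)+C$. For $n\ge C$, replacing $\sigma$ by $E_n\sigma$ thus lowers each infimum in (2) by at most $C/n$. The fluxes $\Lambda_{E_n\sigma}$ lie in a space of dimension at most $2^Nn^{2N+1}$ that does not depend on $W$. □

### 3.3. Listing the interface data

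The upper bound in Theorem 2.3 relies on an entropy estimate for the set
$$\mathcal K=\{h\in\mathcal H:\ |\langle h,\xi\rangle|\le2|\xi|_1\ \text{ for all }\xi\in\mathcal H\}.$$

**Lemma 3.1.** *For $0<\varepsilon\le1$, the set $\mathcal K$ contains an $\varepsilon$-net for $|\cdot|_1$ with at most $\exp(C\varepsilon^{-(N-1)/3})$ points.*

**Proof.** The expansion in the modes $e_\nu$ is orthogonal in $X$ and preserves $X_0$, hence also $\mathcal H$. A mode of $h\in\mathcal H$ is determined by $y_\nu(0)$, together with $y_\nu'(0)$ in case (H). So the subspace $\mathcal H_j$ formed by the modes $2^j\le|\nu|<2^{j+1}$ has dimension at most $C2^{j(N-1)}$. We claim that
$$|h|_1\le C2^{-3j/2}\|h\|\qquad(h\in\mathcal H_j).\tag{7}$$

Let $\lambda=2^j$ and $e(t)=\int_{\Omega\cap\{|x_1|>t\}}|\nabla v_h|^2$. Take a cut-off $\zeta(x_1)$ equal to $1$ near $[-t,t]$ and to $0$ for $|x_1|\ge t+1/\lambda$, with $|\zeta'|\le C\lambda$ and $|\zeta''|\le C\lambda^2$. As $\zeta h$ has the same trace as $h$, we have $\|h\|\le\|\zeta h\|$. By (1), this yields
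$$e(t)\le C\big(e(t)-e(t+1/\lambda)\big).$$
Hence $e(i/\lambda)\le(1-1/C)^i\|h\|^2$. By (1) and the Cauchy–Schwarz inequality, the integral of $|v_h|$ over $\{i<\lambda|x_1|<i+1\}$ is at most $C\lambda^{-3/2}e(i/\lambda)^{1/2}$. Summing over $i\geq0$ proves (7).

Let $h=\sum h_j\in\mathcal K$. Testing with $\xi=h_j$ and using (7) gives $\|h_j\|\le C2^{-3j/2}$, and so $\sum_{j>J}|h_j|_1\le C2^{-3J}$.

For $j\le J$, cover the ball of radius $C2^{-3j/2}$ in $\mathcal H_j$ by balls smaller by the factor $2^{-4(J-j)}$. At most $(3\cdot2^{4(J-j)})^{\dim\mathcal H_j}$ balls are needed. By (7), the error in $|\cdot|_1$ at level $j$ is at most $C2^{-3J}2^{-(J-j)}$. Thus $\mathcal K$ is covered by sets of diameter $C2^{-3J}$, and the logarithm of their number is at most
$$C\sum_{j\le J}2^{j(N-1)}(1+J-j)\le C2^{J(N-1)}.$$
It remains to choose $J$, and one point of $\mathcal K$ in each set that meets it. □

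**Proof of the upper bound in Theorem 2.3.** Given $h\in\mathcal H$, let $\bar h$ minimize $Q+2|\cdot-h|_1$ on $\mathcal H$. The optimality condition shows that $\bar h\in\mathcal K$. Choose $\pi h$ in the net of Lemma 3.1 with $|\pi h-\bar h|_1\le\varepsilon$. Then
$$|Q(\pi h)-Q(\bar h)|=\tfrac12|\langle\pi h+\bar h,\pi h-\bar h\rangle|\le2\varepsilon,$$
and therefore
$$Q(\pi h)+2|h-\pi h|_1\le Q(h)+4\varepsilon.\tag{8}$$
The map $\pi$ does not depend on $W$. With $h=Pu$, define
$$\Lambda(u)=\tfrac12(Q^--Q^+)(h)+\tfrac12(R^--R^+)(\pi h).$$
By (5) and (8),
$$F_W^\pm(u)\pm\Lambda(u)\ge\tfrac12Q(h)-|h-\pi h|_1+\tfrac12(R^-+R^+)(\pi h)\ge\tfrac12m_W-2\varepsilon .$$
So $\mathcal D_W(\Lambda)\ge m_W-4\varepsilon$. For every $W$, the flux $\Lambda$ lies in the span of $(Q^--Q^+)\circ P$ and of the indicators of the fibres of $\pi\circ P$. This space has dimension at most $1+\exp(C\varepsilon^{-(N-1)/3})$. □

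## 4. Examples and lower bounds

From now on we are in case (V) or (H).

### 4.1. Spin systems as variational problems

In this subsection the domain is $\Omega_R=(-R,R)^N$, and the notation of Section 2 is adapted accordingly. Distances in $\Omega_R$ are taken in the sup norm, while balls are Euclidean.

A *rod* is a set $I\times\{x'\}$, with $I$ a non-degenerate compact interval. A *plate* is a set $\{t\}\times B$, with $B\subset\mathbb R^{N-1}$ a product of such intervals. The *edge* of either is its relative boundary. A *frame* is a finite family $(K_i)$ of rods and plates in $\Omega_{R-10}$ such that:

i) any two rods, and any two plates, are at distance at least $10$;

ii) the edge of each piece is at distance at least $10$ from all other pieces.

Writing $K_i=\prod_lI_{i,l}$, where some intervals are points, we set
$$\rho_i(x)=\sum_l\operatorname{dist}(x_l,I_{i,l})^4,\qquad S_i=\{1<\rho_i<2\},\qquad S_i'=\{\tfrac54<\rho_i<\tfrac74\}.$$
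The shell $S_i$ lies within distance $2$ of $K_i$, and $c\le|\nabla\rho_i|\le C$ on it. With $\beta(t)=(t-1)_+^2(2-t)_+^2$, define
$$\text{(V): }\ \psi_i=\beta(\rho_i)e_1\ \text{ for a rod},\quad\psi_i=\beta(\rho_i)e_2\ \text{ for a plate};\qquad\text{(H): }\ \psi_i=-\int_{\rho_i}^2\beta .$$
To a configuration of spins $s_i\in\{\pm1\}$ we associate $u_s=\sum_is_i\psi_i$.

We consider polynomials
$$H^\pm(s)=H^\pm(0)+\sum_iJ_i^\pm s_i+\sum_{i<j}J_{ij}^\pm s_is_j .$$
They are *admissible with bound $J$* if the following conditions hold:

- $J_i^\pm\ne0$ only when $K_i\subset\{\pm x_1\ge10\}$;
- $J_{ij}^\pm\ne0$ only when $K_i$ and $K_j$ meet in $\{\pm x_1\ge10\}$;
- for each $i$, the absolute values of all coefficients involving $s_i$ sum to at most $J$.

**Theorem 4.1.** *There is $\kappa_*=\kappa_*(N,d,J)$ such that, for every frame and all $H^\pm$ admissible with bound $J$, some potential $W$, $\kappa_*$-Lipschitz in $z$, satisfies*
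$$F_W^\pm(u_s)=H^\pm(s)\ \text{ for all }s,\qquad m_W=\min_s\,(H^-+H^+)(s).$$

Exactness matters here. In our application, the elastic energy of $u_s$ exceeds the gap to be detected by a factor of order $R$.

We first explain how a spin is read from a field. Put $\phi_i=v_{\psi_i}$ and $a_i=|\phi_i|$. The field $\phi_i$ is of class $C^{1,1}$ and vanishes outside $S_i$. Since $a_i$ is comparable to $\beta(\rho_i)$,
$$a_i+|\nabla^2\phi_i|\le C,\qquad|\nabla\phi_i|\le C\sqrt{a_i},\qquad a_i\ge c\ \text{ on }S_i'.\tag{9}$$

In case (V), let $\Pi_i$ be the projection onto $\mathbb Re_1$ for a rod and onto $\mathbb Re_2$ for a plate. In case (H), take a cut-off $\zeta_i\in[0,1]$, equal to $1$ within distance $3$ of the edge of $K_i$ and to $0$ beyond distance $4$, with $|\nabla\zeta_i|\le C$. Set
$$\Pi_i=\operatorname{diag}(\zeta_i,1,\dots,1)\ \text{ for a rod},\qquad\Pi_i=\operatorname{diag}(1,\zeta_i,\dots,\zeta_i)\ \text{ for a plate}.$$
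The components of $\phi_i=\beta(\rho_i)\nabla\rho_i$ that are multiplied by $\zeta_i$ vanish beyond distance $2$ from the edge. In both cases, therefore, $\Pi_i\phi_i=\phi_i$ and $\Pi_i\nabla\phi_i=\nabla\phi_i$.

By i), a point lies in at most two shells, those of one rod and one plate. By ii), such a point is at distance at least $8$ from both edges. Hence $\Pi_i$ and $\Pi_j$ are constant, mutually orthogonal projections on $S_i\cap S_j$. It follows that, for $i\ne j$ and every matrix $M$,
$$\nabla\phi_i:\nabla\phi_j=0,\qquad\sum_{i:\,x\in S_i}|\Pi_i(x)M|^2\le|M|^2.\tag{10}$$

Let $A(x)=\{\sum_js_j\phi_j(x):s_j=\pm1\}$ be the set of wells. On $S_i$ we have $\Pi_i\phi_j=0$ for $j\ne i$, and $(\nabla\Pi_i)\phi_j=0$ for all $j$. Writing $w_i^\pm=\Pi_iz\mp\phi_i$, we deduce that on $S_i$,
$$\min_\pm|w_i^\pm|\le\operatorname{dist}(z,A(x)),\qquad|(\nabla\Pi_i)z|\le C\operatorname{dist}(z,A(x)).\tag{11}$$

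Fix a smooth $\eta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. For $x\in S_i$ define
$$\eta_i^\pm=\eta(|w_i^\pm|/a_i),\qquad\theta_i(x,z)=\eta_i^+-\eta_i^-\in[-1,1].$$
Then $\theta_i(x,v_{u_s}(x))=s_i$, and $\theta_i(x,\cdot)$ is $C$-Lipschitz for $x\in S_i'$. The key to Theorem 4.1 is the next inequality.

**Lemma 4.2.** *For every $K\ge1$ and every smooth field $v:\overline\Omega_R\to\mathbb R^d$,*
$$\int_{\Omega_R}\Big(\tfrac12|\nabla v|^2+CK^2\operatorname{dist}(v,A(x))\Big)\ \ge\ \tfrac12\sum_i\int|\nabla\phi_i|^2+K\sum_iT_i,$$
*where $T_i=\int_{S_i'}|\nabla[\theta_i(x,v(x))]|\,dx$.*

**Proof.** Fix $i$ and drop it from the notation. Evaluate all quantities at $z=v(x)$, and write $D=\operatorname{dist}(v,A(x))$. By (9) and (11),
$$\nabla w^\pm=\Pi\nabla v\mp\nabla\phi+O(D),\qquad|\nabla\eta^\pm|\le\frac Ca\big(|\Pi\nabla v|+\sqrt a+D\big).\tag{12}$$
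Moreover, $\eta^\pm$ and $\nabla\eta^\pm$ vanish unless $|w^\pm|\le a/2$. Consider on $S$ the vector field
$$Z=\eta^+(\nabla\phi)^Tw^+-\eta^-(\nabla\phi)^Tw^-.$$
It satisfies $|Z|\le Ca^{3/2}$, and its gradient is bounded by (9) and (12). Its extension by zero is thus Lipschitz, and $\int_S\operatorname{div}Z=0$. We claim that, almost everywhere in $S$,
$$\operatorname{div}Z+\tfrac12|\nabla\phi|^2+K\mathbf 1_{S'}|\nabla\theta|\le\tfrac12|\Pi\nabla v|^2+CK^2D.\tag{13}$$

Suppose first that $|w^\epsilon|<a/4$ for a sign $\epsilon$. Then $\eta^\epsilon=1$ and $\eta^{-\epsilon}=0$ nearby, so $\nabla\theta=0$. Also $|w^\epsilon|\le D$ by (11). Hence
$$\operatorname{div}Z=\epsilon\,\Delta\phi\cdot w^\epsilon+\epsilon\,\nabla\phi:\nabla w^\epsilon=\epsilon\,\nabla\phi:\Pi\nabla v-|\nabla\phi|^2+O(D),$$
and Young's inequality gives (13).

Otherwise $a\le4D$, again by (11). By (9) and (12), the left-hand side of (13) is then at most $CK(\sqrt a\,|\Pi\nabla v|+D)$. Young's inequality gives (13) in this case too.

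We integrate (13) over $S_i$, sum over $i$, and use (10) together with the fact that at most two shells overlap. □

**Proof of Theorem 4.1.** The hypersurface $M_i=\{\rho_i=\frac32\}$ bounds a convex body, so it is connected. There is $r_0=r_0(N)>0$ such that $B(x,2r_0)\subset S_i'$ for all $x\in M_i$.

Join two points of $M_i$ by a chain in $M_i$ with Euclidean steps at most $r_0$ and with as few points as possible. Non-consecutive points of the chain are more than $r_0$ apart, so the balls of radius $2r_0$ around its points have bounded overlap. Apply the Poincaré inequality on these balls. For each smooth $v$, we obtain numbers $\bar s_i\in[-1,1]$ such that
$$\frac1{|B(x,r_0)|}\int_{B(x,r_0)}|\theta_i(\cdot,v)-\bar s_i|\le CT_i\qquad\text{for all }x\in M_i.\tag{14}$$
The constant does not depend on the size of $K_i$.

Choose a ball $B_i$ of radius $r_0$ centred on $M_i$. If $K_i$ and $K_j$ meet at $x$, then by ii) the point $x+(3/2)^{1/4}(e_1+e_2)$ lies in $M_i\cap M_j$. Let $B_{ij}$ be the ball of radius $r_0$ around that point. With $J_i=J_i^-+J_i^+$ and $J_{ij}=J_{ij}^-+J_{ij}^+$, define on $\Omega_R^\pm$
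$$W(x,z)=CK^2\operatorname{dist}(z,A(x))+\sum_iJ_i\frac{\mathbf 1_{B_i}}{|B_i|}\theta_i+\sum_{i<j}J_{ij}\frac{\mathbf 1_{B_{ij}}}{|B_{ij}|}\theta_i\theta_j+c^\pm .$$
Here $C$ is the constant of Lemma 4.2, and
$$c^\pm|\Omega_R^\pm|=H^\pm(0)-\tfrac12\sum_i\int_{\Omega_R^\pm}|\nabla\phi_i|^2 .$$

The Lipschitz constant of $W$ in $z$ is at most $C(K^2+J)$. By admissibility, the balls that carry the terms of $H^\pm$ lie in $\Omega_R^\pm$. Together with (10), this gives $F_W^\pm(u_s)=H^\pm(s)$.

For smooth $u$, Lemma 4.2 and (14) yield
$$F_W^-(u)+F_W^+(u)\ge(H^-+H^+)(\bar s)+(K-CJ)\sum_iT_i .$$
Take $K=1+CJ$. Since $H^-+H^+$ is affine in each variable, its minimum over the cube $\{|s_i|\le1\}$ is attained at a vertex. □

### 4.2. A family of problems built from a code

We use the following theorem of Gallager [20, Ch. 2].

*There is $\delta_0>0$ such that, for every large multiple $L$ of $6$, some $(L/2)\times L$ matrix over $\mathbb F_2$, with three ones per column and six per row, has no non-zero vector of Hamming weight at most $\delta_0L$ in its kernel.*

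Let $\Gamma=\{1,\dots,L\}^{N-1}$ and $n=L^{N-1}$. An axis-parallel line of $\Gamma$ and a row of the matrix determine a six-point subset of that line, which we call a *check*. Each site $q\in\Gamma$ belongs to $3(N-1)$ checks.

Let $\mathcal C\subset\mathbb F_2^\Gamma$ be spanned by the indicators of the checks. Its orthogonal $\mathcal C^\perp$ is the $(N-1)$-fold tensor power of the kernel. Dimensions and minimum weights multiply under tensor products [21, Ch. 18]. With $\delta=\delta_0^{N-1}$, and $|\cdot|$ denoting the Hamming weight, we get
$$\dim\mathcal C^\perp\ge2^{1-N}n,\qquad|\xi|>\delta n\ \text{ for all }\xi\in\mathcal C^\perp\setminus\{0\}.\tag{15}$$
We denote by $d_{\mathcal C}(y)$ the Hamming distance from $y$ to $\mathcal C$.

**Proposition 4.3.** *For every such $L$, there are a number $\omega\ge cL^{-N-2}$, a load $p\in C_c^\infty(\Omega\setminus\Sigma)$, and functions $\Psi_q\in C_c^\infty(\Omega)$, $q\in\Gamma$, with disjoint supports, having the following property. For all $b^-,b^+\in\mathbb F_2^\Gamma$, there is a 1-Lipschitz $g\in C_c^\infty(\mathbb R^d)$ such that the functionals $F^\pm$, obtained by adding suitable constants to $F^\pm_{g,p}$, satisfy:*

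a) $\inf(F^-+F^+)\ge\omega\,\big(d_{\mathcal C}(b^-+b^+)-1\big)$;

b) *for each $y\in\mathbb F_2^\Gamma$, some $u\in C_c^\infty(\Omega)$ coincides near $\Sigma$ with $U_y=\sum_q(-1)^{y_q}\Psi_q$ and satisfies $F^\pm(u)\le\omega\,\big(d_{\mathcal C}(y+b^\pm)+1\big)$.*

*Moreover, $F^\pm(u_0+\cdot)=F_W^\pm$ for some $W\in\mathcal W$ and some $u_0\in C_c^\infty(\Omega\setminus\Sigma)$.*

**Proof.** *Step 1: the spin system.* Besides the shared bits $y_q$, each side has its own bits:

- $y_q'$ for each site $q$;
- $w_c$ for each check $c$;
- $t_{q,\sigma}$ for each site $q$ and each word $\sigma\in\{0,1\}^{3N-2}$.

Put $\mathbf x_q=(y_q',(w_c)_{c\ni q})\in\{0,1\}^{3N-2}$ and
$$H_b=\sum_q\Big[\,|y_q-y_q'|+1+\sum_{\sigma:\ |\sigma|\equiv b_q\ (\mathrm{mod}\ 2)}t_{q,\sigma}\big(|\mathbf x_q-\sigma|-1\big)\Big].$$
The use of one hidden bit per word is a standard device for Boltzmann machines [22].

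Minimizing over $t$ turns the last two terms into the indicator of $|\mathbf x_q|\not\equiv b_q$. Minimizing next over $y_q'$ turns the bracket into the indicator of $y_q+\sum_{c\ni q}w_c\not\equiv b_q$. Therefore
$$\min_{y',w,t}H_b=d_{\mathcal C}(y+b).\tag{16}$$

Take $H^\pm=H_{b^\pm}$, written in the spins $(-1)^{\text{bit}}$. The coefficients are bounded, and each spin occurs in a bounded number of terms. The shared spins have no linear term. The quadratic terms couple $y_q$ or $t_{q,\sigma}$ to $y_q'$, or $t_{q,\sigma}$ to some $w_c$ with $c\ni q$. By (16) and the triangle inequality,
$$\min(H^-+H^+)=d_{\mathcal C}(b^-+b^+).$$

*Step 2: the frame.* Let $j_0=2^{3N-2}+1$, $M=10(j_0+3)$ and $T=20NL$. At site $q$, the bits $y_q$ and $t_{q,\sigma}$ are represented by rods with lateral positions
$$Mq+10(j+1)(1,\dots,1),\qquad1\le j\le j_0 .$$
The rod of $y_q$ has $I=[-T,T]$. Those of the $t_{q,\sigma}$ have $I=[10,T]$ on the right and $I=[-T,-10]$ on the left.

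For a line $\ell$ of $\Gamma$, let $B_\ell$ be the convex hull of the boxes $Mq+[10,M-10]^{N-1}$, $q\in\ell$. Assign $w_c$ to the line of $c$, and $y_q'$ to the line through $q$ in the first direction. On each side, a line receives at most $2L$ bits. If $\ell$ has direction $l\in\{1,\dots,N-1\}$, represent its bits by plates
$$\{\pm10(1+i)\}\times B_\ell,$$
with distinct integers $i\in(2L(l-1),2Ll]$.

Distinct parallel lines have boxes at distance at least $20$, and different directions use different abscissae. Each rod is at lateral distance at least $10$ from every $\partial B_\ell$, and all plates satisfy $20\le|x_1|\le T-10$. We thus have a frame in $\Omega_R$, with $R=CL$. A rod at site $q$ meets every plate on its side whose line contains $q$. Hence $H^\pm$ are admissible with a bound depending only on $N$.

*Step 3: scaling.* Let $\widetilde W$ be given by Theorem 4.1, and put $\mu=(\kappa_*R^2)^{-1}$. The potential
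$$W(x,z)=\mu^2R^2\,\widetilde W(Rx,z/\mu)$$
belongs to $\mathcal W$. Rescale the competitors so that $v_u(x)=\mu\,v_{\tilde u}(Rx)$. All energies are then multiplied by $\omega=\kappa_*^{-2}R^{-N-2}$.

Only the rods of the shared bits come near $\Sigma$. So Theorem 4.1 and (16) give a) and b) for $F_W^\pm$, without the terms $\mp1$, except that the functions are not yet smooth. There are finitely many potentials and functions. Convolving all the functions with one sufficiently concentrated kernel changes the energies by at most $\omega/2$. The mollified profiles $\Psi_q$ of the shared rods still have disjoint supports, and they do not depend on $b^\pm$.

*Step 4: removing the dependence on $x$.* Cut $\Omega$ into cubes $O_a$ of side $1/j$, and let $O_a'$ be the concentric cubes smaller by the factor $1-1/j$. Choose points $z_a\in\mathbb R^d$ at mutual distances greater than $4j$. Using cut-offs, take $u_0\in C_c^\infty(\Omega\setminus\Sigma)$ with $v_{u_0}=z_a$ on $O_a'$.

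Let $W_a(z)$ be the mean of $W(\cdot,z)-W(\cdot,0)$ on $O_a$, truncated at the levels $\pm(2j-|z|)_+$. The truncation has no effect for $|z|\le j$. The function $\sum_aW_a(\cdot-z_a)$ is 1-Lipschitz, because its terms have disjoint supports. Let $g$ be its mollification at scale $1/j$, and set
$$W^j(x,z)=g(z+v_{u_0}(x))-g(v_{u_0}(x))+W(x,0).$$

Then $W^j\in\mathcal W$, and $W^j(\cdot,z)\to W(\cdot,z)$ in $L^1(\Omega)$ for each $z$. By the Lipschitz bound, $\int_\Omega\sup_{|z|\le t}|W^j-W|\to0$ for each $t$, while $|W^j-W|\le2|z|^2/t$ for $|z|>t$. Hence $F^\pm_{W^j}\to F_W^\pm$ uniformly on bounded subsets of $X$. By uniform coercivity, $m_{W^j}\to m_W$. For one large $j$, properties a) and b) therefore hold for $F^\pm_{W^j}$ and all $b^\pm$.

Finally, let $p=-\Delta u_0$ in case (V) and $p=\Delta^2u_0$ in case (H). This load does not depend on $b^\pm$. Integration by parts on each half shows that $F^\pm_{g,p}(u_0+u)-F^\pm_{W^j}(u)$ does not depend on $u$. Adding $u_0$ does not alter a function near $\Sigma$, so the proof is complete. □

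### 4.3. Counting the multipliers

**Proof of Theorem 2.4 and of the lower bound in Theorem 2.3.** Fix $\alpha\in(0,\frac1{16})$ such that the binary entropy of $8\alpha$ is less than $2^{-N}$. Call a pair $(b^-,b^+)$ *far* if $d_{\mathcal C}(b^-+b^+)\ge8\alpha n$. By (15) and the usual bound on the volume of a Hamming ball, the proportion of pairs that are not far is at most $2^{-2^{-N}n}$.

Choose the smallest $L$ as in Section 4.2 for which this bound is at most $\frac12$ and
$$\alpha n\ge1,\qquad\delta n\ge k,\qquad\tfrac14\alpha^2e^{4\alpha\delta n}>r.\tag{17}$$
Then $L^{N-1}=n\le C(k+\log r)$.

We use the problems of Proposition 4.3, and restrict the infima in (2) to the finitely many functions given by b). This can only increase the dual values. We claim that, for some far pair, every $\Lambda\in V+\mathcal V_k$ has dual value less than $6\alpha\omega n$. By a), the gap for that pair is then at least
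$$\omega(2\alpha n-1)\ge\alpha\omega n\ge cL^{-3}\ge c\,(k+\log r)^{-3/(N-1)}.$$
The last assertion of Proposition 4.3 transfers this bound to a potential in $\mathcal W$. Taking $k=1$ gives the lower bound on $\gamma(r)$.

Suppose that the claim fails. For each far pair, pick $\Lambda\in V+\mathcal V_k$ with dual value at least $6\alpha\omega n$, and put
$$\lambda(y)=\omega^{-1}\big(\Lambda(U_y)+\inf(F^--\Lambda)\big).$$
Property b) gives
$$6\alpha n-d_{\mathcal C}(y+b^+)-1\ \le\ \lambda(y)\ \le\ d_{\mathcal C}(y+b^-)+1.\tag{18}$$
In particular, $|\lambda|\le2n$.

Equip $\mathbb F_2^\Gamma$ with the uniform probability, and let $\chi_\xi(y)=(-1)^{\xi\cdot y}$. Let $f_b$ be the density of $b+c+e$, where $c$ is uniform in $\mathcal C$ and, independently, the coordinates of $e$ are independent and equal to $1$ with probability $\alpha$. Then
$$f_b=\sum_{\xi\in\mathcal C^\perp}(1-2\alpha)^{|\xi|}\chi_\xi(b)\,\chi_\xi,\qquad\langle d_{\mathcal C}(\cdot+b),f_b\rangle\le\alpha n .$$
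Integrating the two inequalities in (18) against $f_{b^+}$ and $f_{b^-}$ respectively, we obtain
$$\langle\lambda,f_{b^+}-f_{b^-}\rangle\ge4\alpha n-2\ge2\alpha n.\tag{19}$$

Let $P_>$ be the orthogonal projection onto the span of the $\chi_\xi$ with $|\xi|>\delta n$. By (15), it fixes $f_{b^+}-f_{b^-}$.

If $\Lambda'\in\mathcal V_k$, then (3), applied with the functions $-2\Psi_q$, shows that all mixed differences of order $k+1$ of $y\mapsto\Lambda'(U_y)$ vanish. This function thus has Fourier degree at most $k\le\delta n$, and $P_>$ annihilates it. Consequently $P_>\lambda$ belongs to
$$E=\{P_>[\,y\mapsto\Lambda'(U_y)\,]:\Lambda'\in V\}.$$
This space has dimension at most $r$ and does not depend on $b^\pm$. Let $P_E$ be the orthogonal projection onto it. Since $\|P_>\lambda\|_2\le2n$, inequality (19) gives
$$\|P_E(f_{b^+}-f_{b^-})\|_2\ge\alpha\qquad\text{for every far pair.}$$

We average the square over all pairs. Using the orthogonality of the characters in $b^\pm$, and the identity $\sum_\xi\|P_E\chi_\xi\|_2^2=\dim E$, we find
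$$\frac{\alpha^2}2\le2\sum_{\xi\in\mathcal C^\perp\setminus\{0\}}(1-2\alpha)^{2|\xi|}\,\|P_E\chi_\xi\|_2^2\le2r\,e^{-4\alpha\delta n}.$$
This contradicts (17). □

## 5. Perspectives and open problems

### 5.1. Scope of the obstruction

Our lower bounds concern the worst case, and schemes whose interface conditions are fixed before the potential is known. They do not affect the abstract envelope of [1], which is exact but need not split across $\Sigma$. Nor do they exclude calibrations for a particular integrand, such as $\frac12|\nabla^2u|^2+(1-|\nabla u|^2)^2$. In Theorem 2.4 the function $g$ varies with $k$, $r$ and $V$, and we have no uniform bound on the load $p$. It would be interesting to know whether a single $g$ suffices when only the load varies.

### 5.2. Other rates

We have not optimized the exponent in Theorem 2.2. We also do not know whether the lower bound $k^{-3/(N-1)}$ for $\mathcal V_k$ is attained, since the fluxes of Section 3.3 need not have finite order.

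### 5.3. Potentials of lower order

In case (H), the potential acts on $\nabla u$. Suppose instead that it acts on $u$ alone. A pattern of wavelength $h$ then carries an energy density of order $h^4$ rather than $h^2$, which suggests an interface cost of order $h^5$. The construction of Section 4.1 does not apply, because crossing shells can no longer be told apart by their components.

**Conjecture.** *For the energies $\int_\Omega\frac12|\nabla^2u|^2+W(x,u)$ on $H^2\cap H^1_0$, with $W$ 1-Lipschitz in $u$, the quantity $\gamma(r)$ is of order $(\log r)^{-5/(N-1)}$.*
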